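\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\algrule}{\par\noindent\rule{\linewidth}{0.8pt}\par\noindent}

\title{Finite-length convergence to directional stationary points of DC programs without the \L ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms that compute directional stationary points of nonsmooth Difference-of-Convex (DC) programs. For a general continuous second DC component, the available guarantees concern limit points. Le Thi, Huynh and Pham Dinh recently proved that the whole sequence of iterates has finite length, and hence converges, when this component is a maximum of finitely many $C^{1,1}$ functions and \L ojasiewicz inequalities hold.

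We show that none of these assumptions is needed. We give a randomized descent method whose iterates almost surely have finite length and converge to a directional stationary point, for every solvable DC program in $\R^n$ with a continuous second component. The expected length is at most $350\,n\,(D+\delta)$, where $D$ is the distance from the starting point to the solution set and $\delta>0$ is a free parameter. Under the earlier assumptions the earlier rates are retained. The result is sharp in two respects. The factor $n$ is optimal up to an absolute constant, and a deterministic method can guarantee finite length on coercive problems if and only if $n\le2$.
\end{abstract}

\section{Introduction}

Many nonsmooth and nonconvex models in statistics, learning and engineering are DC programs,
\[
(P)\qquad \alpha:=\inf\{f(x):=g(x)-h(x):\ x\in\R^n\}.
\]
In this paper $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $h:\R^n\to\R$ is convex, and $\alpha>-\infty$. Convex constraints are absorbed in $g$. The solution set, possibly empty, is denoted by $S$.

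The classical method for $(P)$ is the DC Algorithm (DCA) \cite{PL}. Its limit points are \emph{critical}, meaning that $\partial g(x)\cap\partial h(x)\neq\emptyset$. If $h$ is nonsmooth, $f$ may still decrease at first order from such a point. One therefore asks for a \emph{directional stationary} point, at which every directional derivative of $f$ is nonnegative.

Pang, Razaviyayn and Alvarado \cite{PRA} showed how to reach such points when $h$ is a finite maximum of smooth functions, and Lu, Zhou and Sun \cite{LZS} treated certain infinite maxima. For finite maxima, cheaper randomized methods were proposed by Feng and Yuan \cite{FY} and by Niu \cite{Niu}. Greenstein and Hallak \cite{GH} proved that one random exploration step per iteration suffices for locally Lipschitz, directionally differentiable objectives. The guarantees just described concern the limit points of the iterates.

The closest work to ours is that of Le Thi, Huynh and Pham Dinh \cite{LHP}. Their scheme has directional stationary limit points for every continuous convex $h$ \cite[Theorem 3.1 and Section 3.3]{LHP}. In that generality it uses, at each iteration, an increasingly fine covering of a compact set. For the whole sequence, their Theorems 3.3 and 3.4 give convergence and rates, by proving that
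\[
\len(x^k):=\sum_{k\ge0}\|x^{k+1}-x^k\|<+\infty .
\]
These two theorems assume bounded iterates, a representation $h=\max\{h_1,\dots,h_m\}$ with strongly convex $C^{1,1}$ pieces, and the \L ojasiewicz inequality for each $g-h_i$. Inequalities of this type are the standard route to finite length \cite{AB,LHP18}. Without them, even gradient trajectories of smooth functions can fail to converge \cite{AMA}. We ask whether they are needed when one is free to design the algorithm.

\medskip
\textbf{Our contributions.}

i) \textit{Finite length for general DC programs.}
We construct a randomized descent method for which, almost surely, bounded iterates have finite length and converge to a directional stationary point (Theorem \ref{main}). No smoothness, max-structure, subanalyticity or \L ojasiewicz inequality is assumed. If $S\ne\emptyset$, boundedness is automatic and
\begin{equation}\label{intro}
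\E\,\len(x^k)\le 350\,n\,\big(\dist(x^0,S)+\delta\big),
\end{equation}
where $\delta>0$ is chosen by the user. No other constant of the problem enters this bound.

ii) \textit{Preservation of the known rates.}
An ordinary iteration solves two DCA subproblems. Coverings, whose cost is exponential in $n$ as in \cite{LHP}, are used only at restarts. Under the assumptions of \cite[Theorem 3.3]{LHP}, and also for subanalytic $g$ and $h$, there are finitely many restarts and rates of the form given in \cite[Theorem 3.4]{LHP} hold (Theorem \ref{rates}).

iii) \textit{The exact role of randomization.}
For $n\le2$, a deterministic method achieves finite length on all coercive problems (Theorem \ref{plane}). For $n\ge3$, no deterministic method that accesses $h$ through values and subgradients does so (Theorem \ref{det}). Convergence alone can be achieved deterministically in every dimension (Remark 2), so finite length is a strictly harder requirement.

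iv) \textit{Optimal dependence on the dimension.}
For every method with this access to $h$, the factor $n$ in (\ref{intro}) is necessary up to an absolute constant (Theorem \ref{rand}).

\medskip
Several of our tools come from other fields. The restarts use branch-and-bound elimination \cite{HT}. Following the remaining region with little movement is a nonconvex analogue of nested convex body chasing \cite{BKLLS}. For this we adapt the recursive weights on trees used for metrical task systems \cite{BBBT,CL} and the lazy resampling of \cite{GVW}. The planar method adapts the trapping idea of \cite{BM,HZ}. The lower bounds draw on hidden valleys \cite{Vav}, on the separator adversary of \cite{LTT}, and on the logarithmic lower bound for uniform metrics \cite{BLS}.

\medskip
\textbf{Organization of the paper.}
Section 2 fixes notation and records a basic inequality. Section 3 describes the algorithm and proves the main theorem. Section 4 treats deterministic methods and lower bounds, and Section 5 concludes.

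\section{Background on directional stationarity and the DCA step}

We write $B(x,r)$ and $B[x,r]$ for open and closed Euclidean balls, and refer to \cite{Roc} for convex analysis. The function $f$ is lower semicontinuous. A point $x\in\dom g$ is directional stationary if
\[
f'(x,d):=\lim_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\ge0\qquad\text{for all }d\in\R^n .
\]
Adding $\frac12\|\cdot\|^2$ to both components leaves $f$ unchanged, so \emph{we assume that $g$ and $h$ are strongly convex with modulus $1$}. Fix a selection $y(w)\in\partial h(w)$. The DCA step from $w\in\R^n$ and the linearization error of $h$ are
\[
T(w):=\argmin_x\{g(x)-\langle y(w),x\rangle\},\qquad e(x,w):=h(x)-h(w)-\langle y(w),x-w\rangle .
\]

If $\Lambda$ bounds the norms of the subgradients of $h$ at $x$ and $w$, then
\begin{equation}\label{err}
0\le e(x,w)\le\langle y(x)-y(w),x-w\rangle\le2\Lambda\|x-w\| .
\end{equation}
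Such a bound on a ball $B[x^0,R]$ can be computed from $2n+1$ values of $h$. Let $M$ be the largest value of $h$ at the points $x^0\pm2R\sqrt n\,e_i$, where the $e_i$ are the coordinate vectors. By convexity, $2h(x^0)-M\le h\le M$ on $B[x^0,2R]$, so one may take $\Lambda=2(M-h(x^0))/R$.

\begin{proposition}
For all $x,w\in\R^n$,
\begin{equation}\label{key}
f(T(w))+\tfrac12\|T(w)-w\|^2+\tfrac12\|T(w)-x\|^2\le f(x)+e(x,w).
\end{equation}
\end{proposition}

\begin{proof}
Write $T=T(w)$ and $y=y(w)$. Strong convexity gives
\[
g(T)\le g(x)+\langle y,T-x\rangle-\tfrac12\|T-x\|^2,\qquad h(T)\ge h(w)+\langle y,T-w\rangle+\tfrac12\|T-w\|^2 .
\]
Subtract the second inequality from the first.
\end{proof}

\section{Algorithm for reaching a directional stationary point with finite length}

We first analyze a generic scheme that depends on a sequence of \emph{restart points} $z^j\in\dom g$, with $z^0:=x^0$. We then construct these points.

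\subsection{The generic scheme}

The scheme takes local steps until it exhausts a length budget, and then consults the next restart point. The budgets are $\beta_j:=\delta/((j+1)(j+2))$, so that $\sum_{j\ge0}\beta_j=\delta$.

\algrule
\textbf{Algorithm 1:} DCA with length budgets
\algrule
\texttt{Initialization:} Choose $x^0\in\dom g$, $\delta>0$ and a dense sequence $\{p^k\}$ in $B(0,\delta)$. Set $j:=0$ and $\ell:=0$.

\noindent\texttt{Repeat:} For $k=0,1,\dots$
\begin{itemize}
\item[1.] Let $\hat x^k$ minimize $f+\frac14\|\cdot-x^k\|^2$ over the two points $T(x^k)$ and $T(x^k+p^k)$.
\item[2.] (\textbf{Ordinary step}) If $\ell+\|\hat x^k-x^k\|\le\beta_j$, set $x^{k+1}:=\hat x^k$ and $\ell:=\ell+\|\hat x^k-x^k\|$.
\item[3.] (\textbf{Restart}) Otherwise set $j:=j+1$ and $\ell:=0$, and compute $z^j$. If $f(z^j)<f(x^k)$, accept it by setting $x^{k+1}:=z^j$. If not, set $x^{k+1}:=x^k$.
\end{itemize}
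\algrule

\medskip
\noindent\textbf{Remark 1.} The comparison in Step 1 is of the type used in \cite{PRA}. The second candidate is a deterministic counterpart of the perturbed steps of \cite{FY,GH}.

\begin{theorem}\label{generic}
Suppose that $f(z^j)\to\alpha$, and let $\{x^k\}$ be generated by Algorithm 1.
\begin{itemize}
\item[(a)] The values $f(x^k)$ are nonincreasing, and $\len(x^k)\le\len(z^j)+2\delta$.
\item[(b)] If there are finitely many restarts, then $\len(x^k)<+\infty$. If there are infinitely many, then $f(x^k)\to\alpha$.
\item[(c)] If $x^k\to x^\infty$, then $x^\infty$ is directional stationary and $f(x^k)\to f(x^\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Step 1 and (\ref{key}) with $x=w=x^k$,
\begin{equation}\label{descent}
f(\hat x^k)+\tfrac14\|\hat x^k-x^k\|^2\le f(T(x^k))+\tfrac14\|T(x^k)-x^k\|^2\le f(x^k)-\tfrac34\|T(x^k)-x^k\|^2 .
\end{equation}
Hence the values are nonincreasing. The ordinary steps have total length at most $\delta$. Consider a jump to an accepted point $z^j$, and let $z^i$ be the previously accepted restart point, or $z^0$ if there is none. The jump is no longer than $\|z^j-z^i\|$ plus the length of the ordinary steps taken in between. Summing proves (a).

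The first claim of (b) follows from the bound on the ordinary steps. The second holds because the value after the $j$th restart is at most $f(z^j)$.

For (c), let $f_\infty:=\lim f(x^k)$. Lower semicontinuity gives $f(x^\infty)\le f_\infty$. If there are infinitely many restarts, then $f_\infty=\alpha$ and $x^\infty\in S$, and we are done. Otherwise $x^{k+1}=\hat x^k$ for large $k$. Fix $x\in B(x^\infty,\delta)$ and put $w^k:=x^k+p^k$. We have
\[
\tfrac14\|T(w^k)-x^k\|^2\le\tfrac12\|T(w^k)-x\|^2+\tfrac12\|x-x^k\|^2 .
\]
So Step 1 and (\ref{key}) give, for large $k$,
\[
f(x^{k+1})\le f(x)+\tfrac12\|x-x^k\|^2+e(x,w^k).
\]
Every tail of $\{p^k\}$ is dense in $B(0,\delta)$, so a subsequence of $\{w^k\}$ tends to $x$. By (\ref{err}),
\[
f(x^\infty)\le f_\infty\le f(x)+\tfrac12\|x-x^\infty\|^2\qquad\text{for all }x\in B(x^\infty,\delta).
\]
Taking $x=x^\infty$ gives $f_\infty=f(x^\infty)$. Taking $x=x^\infty+td$ with $t\downarrow0$ gives $f'(x^\infty,d)\ge0$.
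\end{proof}

The next theorem shows that the budgets eventually stop interfering when a \L ojasiewicz inequality is available. Its estimates follow the standard pattern of \cite{AB,LHP18,LHP}.

\begin{theorem}\label{rates}
Suppose that $f(z^j)\to\alpha$, and that $f(z^j)-\alpha=O(4^{-j})$ if $S\neq\emptyset$. Suppose that $x^k\to x^\infty$ and that one of the following conditions holds.
\begin{itemize}
\item[(i)] $h=\max_{i\le m}h_i$, where the $h_i$ are convex with locally Lipschitz gradients, and $y(w)$ is the gradient of a piece active at $w$. Moreover, for some $\theta\in(0,1)$ and $\kappa>0$, each $f_i:=g-h_i$ satisfies
\[
|f_i(x)-f_i(x^\infty)|^\theta\le\kappa\|x^*\|\qquad\text{for $x$ near $x^\infty$ and }x^*\in\partial g(x)-\nabla h_i(x).
\]
\item[(ii)] $g$ and $h$ are subanalytic.
\end{itemize}
Then there are finitely many restarts. With the given $\theta$ in case (i), and with some $\theta\in(0,1)$ in case (ii),
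\[
\|x^k-x^\infty\|=\begin{cases}O(q^k)\ \text{ for some }q\in(0,1),&\theta\le1/2,\\ O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases}
\]
\end{theorem}

\begin{proof}
Throughout, $k$ is large and $C$ denotes constants independent of $k$. Put
\[
\bar f:=f(x^\infty),\quad \Delta_k:=f(x^k)-\bar f,\quad \hat\Delta_k:=f(\hat x^k)-\bar f,\quad \tau_k:=\|T(x^k)-x^k\|.
\]
Either $\bar f=\alpha$, or $\hat x^k=x^{k+1}$ for all large $k$. In both cases $0\le\hat\Delta_k\le\Delta_k\to0$. By (\ref{descent}),
\begin{equation}\label{dec}
\tfrac14\|\hat x^k-x^k\|^2+\tfrac34\tau_k^2\le\Delta_k-\hat\Delta_k ,
\end{equation}
so $\tau_k\to0$. Let $m_k:=g(T(x^k))-h(x^k)-\langle y(x^k),T(x^k)-x^k\rangle$. Strong convexity of $h$, (\ref{descent}) and the definition of $T$ give $f(\hat x^k)\le m_k\le f(x^k)$. We claim that, after replacing $\theta$ by $\max\{\theta,1/2\}$,
\begin{equation}\label{eb}
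m_k-\bar f\le C\tau_k^{1/\theta}.
\end{equation}

In case (i), let $y(x^k)=\nabla h_i(x^k)$ with $i$ active at $x^k$. By continuity, $i$ is active at $x^\infty$, so $f_i(x^\infty)=\bar f$. Lipschitz continuity of $\nabla h_i$ gives $m_k\le f_i(T(x^k))+C\tau_k^2$. The assumed inequality at $T(x^k)$, with $x^*=\nabla h_i(x^k)-\nabla h_i(T(x^k))$, now yields (\ref{eb}).

In case (ii), the function $\varphi:=h^*-g^*$ is $C^1$ by strong convexity. It is subanalytic, because for bounded arguments the suprema defining the conjugates can be restricted to compact parts of the graphs of $g$ and $h$. We have $\varphi(y(x^k))=m_k$ and $\nabla\varphi(y(x^k))=x^k-T(x^k)$. The limit points of the bounded sequence $\{y(x^k)\}$ thus form a compact set on which $\varphi=\bar f$ and $\nabla\varphi=0$. Near each of them, the \L ojasiewicz inequality \cite{BDL} gives $|\varphi-\bar f|^\theta\le C\|\nabla\varphi\|$ for some $\theta<1$. A finite covering yields (\ref{eb}).

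By (\ref{dec}) and (\ref{eb}), $\hat\Delta_k^{2\theta}\le C(\Delta_k-\hat\Delta_k)$. We deduce that
\begin{equation}\label{tele}
\|\hat x^k-x^k\|\le2(\Delta_k-\hat\Delta_k)^{1/2}\le C\big(\Delta_k^{1-\theta}-\hat\Delta_k^{1-\theta}\big).
\end{equation}
If $\hat\Delta_k\le\Delta_k/2$, this follows from $\Delta_k^{1/2}\le\Delta_k^{1-\theta}$. Otherwise $(\Delta_k-\hat\Delta_k)^{1/2}\le C\Delta_k^{-\theta}(\Delta_k-\hat\Delta_k)$, and we use the concavity of $t\mapsto t^{1-\theta}$.

Suppose that there are infinitely many restarts. Then $x^\infty\in S$, and $\Delta_k=O(4^{-j})$ just after the $j$th restart. By (\ref{tele}), the steps proposed from then on, up to and including the first rejected one, have total length $O(4^{-j(1-\theta)})$. For large $j$ this is smaller than $\beta_j$, which contradicts the rejection.

Hence $\hat\Delta_k=\Delta_{k+1}$ for large $k$, and (\ref{tele}) gives $\|x^k-x^\infty\|\le C\Delta_k^{1-\theta}$. We may assume that all $\Delta_k$ are positive. If $\theta=1/2$, the inequality $\Delta_{k+1}^{2\theta}\le C(\Delta_k-\Delta_{k+1})$ gives geometric decay. If $\theta>1/2$, the same two cases as above show that $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}$ is bounded below by a positive constant. Thus $\Delta_k=O(k^{-1/(2\theta-1)})$.
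\end{proof}

\subsection{The strategy for computing the restart points}

By Theorem \ref{generic}, we need a minimizing sequence $\{z^j\}$ of finite length. The best points of finer and finer grids will not do, since they may alternate forever between distant solutions. We instead discard regions that provably contain no solution, and follow the remaining region at random.

\subsubsection{A random selection from nested sets}

Let $b:=5^n$. By the usual volume argument, the closed unit ball is covered by at most $b$ closed balls of radius $1/2$ with centers in it. Fix such a covering. The \emph{covering tree} of $B[x^0,R]$ has this ball as its root. The children of a node $u=B[c(u),r(u)]$ are the balls of the fixed covering, rescaled to $u$. Nodes are distinguished by their position in the tree. Every descendant of $u$ lies in $B[c(u),2r(u)]$.

Call a finite or infinite sequence $A_0=\{\text{root}\},A_1,A_2,\dots$ of nonempty sets of nodes \emph{nested} if two conditions hold. The nodes of $A_j$ have a common depth $t_j$, with $0=t_0<t_1<\cdots$, and each node of $A_{j+1}$ descends from a node of $A_j$. For a node $u$ of depth $t_j$, let $Z_j(u):=b^4$ if $u\in A_j$ and $Z_j(u):=0$ otherwise. At smaller depths, define
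\begin{equation}\label{mass}
Z_j(u):=\sum_{v\text{ child of }u}W_j(v),\qquad\text{where } W_j(v):=Z_j(v)^{3/4}.
\end{equation}
Since $b\cdot(b^4)^{3/4}=b^4$, every nonzero $Z_j(u)$ lies in $[1,b^4]$. Consequently $Z_{j+1}\le Z_j$ at depth $t_j$, and hence at all smaller depths.

If $Z_j(u)>0$, let $\pi_j^u$ be the law of the node of $A_j$ reached by descending from $u$, each child being chosen with probability proportional to $W_j$.

\algrule
\textbf{Selection rule:} From $u_j\in A_j$ to $u_{j+1}\in A_{j+1}$, starting with $u_0=\text{root}$
\algrule
Follow the path from the root to $u_j$. At a node $u$ whose successor on the path is $v$, continue to $v$ with probability $W_{j+1}(v)/W_j(v)$, and otherwise stop at $u$. Stop also on reaching $u_j$. Draw $u_{j+1}$ from $\pi_{j+1}^u$, where $u$ is the stopping node. All draws use fresh randomness.
\algrule

\begin{lemma}\label{chase}
For every nonrandom nested sequence,
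\[
\E\sum_j\|c(u_{j+1})-c(u_j)\|\le80\,nR .
\]
\end{lemma}

\begin{proof}
Fix $j$. Write $Z,W$ for $Z_j,W_j$ and $Z',W'$ for $Z_{j+1},W_{j+1}$. Let $\tilde u$ be the ancestor of $u_{j+1}$ of depth $t_j$. We prove the following statement for every node $u$ of depth at most $t_j$ with $Z'(u)>0$. If $u_j$ has law $\pi_j^u$ and the rule is started at $u$, then $u_{j+1}$ has law $\pi_{j+1}^u$ and
\begin{equation}\label{pot}
\E\|c(\tilde u)-c(u_j)\|\le12\,r(u)\ln\frac{Z(u)}{Z'(u)} .
\end{equation}

We use induction from depth $t_j$ towards the root. At depth $t_j$ we have $\tilde u=u_j=u$, and the statement is clear. Let $u$ have smaller depth. The probability that the path to $u_j$ passes through the child $v$ and that the rule continues to $v$ is
\[
\frac{W(v)}{Z(u)}\cdot\frac{W'(v)}{W(v)}=\frac{W'(v)}{Z(u)} .
\]
Given this event, $u_j$ has law $\pi_j^v$, so $u_{j+1}$ has law $\pi_{j+1}^v$ by induction. Together these events contribute the measure $(Z'(u)/Z(u))\,\pi_{j+1}^u$. With the remaining probability $p:=1-Z'(u)/Z(u)$, the rule stops at $u$ and draws from $\pi^u_{j+1}$. This proves the claim about the law.

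If the rule stops at $u$, then $\|c(\tilde u)-c(u_j)\|\le4r(u)$. If it continues to $v$, the induction hypothesis bounds the conditional expectation by
\[
6r(u)\ln\frac{Z(v)}{Z'(v)}=8r(u)\ln\frac{W(v)}{W'(v)} .
\]
Using $W'\ln(W/W')\le W-W'$, we obtain
\[
\E\|c(\tilde u)-c(u_j)\|\le4r(u)\,p+8r(u)\sum_v\frac{W(v)-W'(v)}{Z(u)}=12\,r(u)\,p .
\]
Since $p\le\ln(Z(u)/Z'(u))$, this proves (\ref{pot}).

By induction on $j$, each $u_j$ has law $\pi_j^{\rm root}$. At the root, the bounds (\ref{pot}) telescope, with sum at most $12R\ln b^4=48\,nR\ln5$. Finally,
\[
\|c(u_{j+1})-c(\tilde u)\|\le\sum_{t_j\le t<t_{j+1}}2^{-t}R,
\]
and these terms sum over $j$ to at most $2R$. The lemma follows because $48\ln5+2<80$.
\end{proof}

\subsubsection{The elimination test and the main theorem}

Since $\dist(x^0,S)$ is unknown, we use covering trees of growing radii. Put $R_j:=2^{j-1}\delta$, $\eta_j:=2^{-j}\delta$ and $r_0:=\delta$.

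\algrule
\textbf{Update for $z^j$}, $j\ge1$
\algrule
\begin{itemize}
\item[1.] Compute, as in Section 2, a bound $\Lambda_j$ for the subgradients of $h$ on $B[x^0,2R_j]$. Let $r_j$ be the largest of $r_{j-1}/2,r_{j-1}/4,\dots$ such that $2\Lambda_jr_j\le\eta_j^2$.
\item[2.] Let tree $j$ be the covering tree of $B[x^0,R_j]$, and let $A^j_{j-1}$ consist of its root. For $i=1,\dots,j$, the \emph{candidates} of tree $i$ are the descendants of radius $r_j$ of the nodes in $A^i_{j-1}$. Compute $T(w)$ for the centers $w$ of all candidates, and let $U_j$ be the least of the values $f(T(w))$.
\item[3.] Let $A_j^i$ be the set of candidates of tree $i$ whose center $w$ satisfies
\begin{equation}\label{test}
f(T(w))+\tfrac12\|T(w)-w\|^2\le U_j+\eta_j^2 .
\end{equation}
In every tree with $A^i_j\ne\emptyset$, draw $u^i_j\in A^i_j$ by the selection rule.
\item[4.] If some $A^i_j$ is nonempty, take the least such $i$ and set $w^j:=c(u^i_j)$ and $z^j:=T(w^j)$. Otherwise let $z^j$ minimize $f$ among $x^0$ and those computed points $T(w)$ that lie in $B[x^0,2R_j]$, and set $w^j:=z^j$.
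\end{itemize}
\algrule

\begin{lemma}\label{restart}
For every outcome of the draws, $f(z^j)\to\alpha$. If $S\ne\emptyset$, then $f(z^j)\le\alpha+2\eta_j^2$ for large $j$, and
\[
\E\,\len(z^j)\le344\,n\dist(x^0,S)+175\,n\delta .
\]
\end{lemma}

\begin{proof}
Fix $x\in\dom g$. For large $j$, the point $x$ lies in a candidate of tree $j$. Its center $w$ satisfies $e(x,w)\le\eta_j^2$ by (\ref{err}). By (\ref{key}),
\[
f(T(w))\le f(x)+\eta_j^2,\qquad \tfrac12\|T(w)-x\|^2\le f(x)-\alpha+\eta_j^2 .
\]
In particular, $T(w)\in B[x^0,2R_j]$ for large $j$. Both alternatives of Step 4 then give
\[
f(z^j)\le f(T(w))+\eta_j^2\le f(x)+2\eta_j^2 .
\]
This proves the two claims about the values.

Now let $x$ be a point of $S$ nearest to $x^0$, and let $i^*$ be the least index with $R_{i^*}\ge\|x-x^0\|$. Then $R_{i^*}\le2\dist(x^0,S)+\delta$. Tree $i^*$ has an infinite branch of nodes that contain $x$. For the center $w$ of its node of radius $r_j$, $j\ge i^*$, inequality (\ref{key}) bounds the left side of (\ref{test}) by $\alpha+\eta_j^2\le U_j+\eta_j^2$. Hence $A_j^{i^*}\ne\emptyset$ for all $j\ge i^*$. So Step 4 uses only trees $i\le i^*$, and its second alternative occurs only for $j<i^*$.

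The sets $A^i_j$ do not depend on the random draws. Let $L_i$ be the length of the sequence of centers selected in tree $i$, starting from $x^0$. Lemma \ref{chase} gives $\E L_i\le80nR_i$.

Once $A^i_j$ is empty it remains empty. The indices $j$ at which Step 4 uses a given tree therefore form a block of consecutive integers. Put $w^0:=x^0$, and bound $\len(w^j)$ by returning to $x^0$ between blocks. The block of tree $i$ contributes at most $L_i+2R_i$. An index $j$ of the second alternative contributes at most $4R_j$. Thus
\[
\E\,\len(w^j)\le\sum_{i\le i^*}(80n+6)R_i\le172\,nR_{i^*}.
\]
Since $f(T(w))\ge U_j$, the test (\ref{test}) gives $\|z^j-w^j\|\le\sqrt2\,\eta_j$. Hence $\len(z^j)\le\len(w^j)+3\delta$, and the bound follows.
\end{proof}

\begin{theorem}[Main theorem]\label{main}
Let $g$ be proper, lower semicontinuous and convex, let $h:\R^n\to\R$ be convex, and let $\alpha>-\infty$. Let $\{x^k\}$ be generated by Algorithm 1 with the above Update, after the normalization of Section 2. Then $\{f(x^k)\}$ is nonincreasing, and the following hold.
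\begin{itemize}
\item[(a)] Almost surely, either $\|x^k\|\to+\infty$, or $\{x^k\}$ has finite length and converges to a directional stationary point of $(P)$.
\item[(b)] If $S\ne\emptyset$, the second alternative holds almost surely, and
\[
\E\sum_{k\ge0}\|x^{k+1}-x^k\|\le350\,n\,\big(\dist(x^0,S)+\delta\big).
\]
\item[(c)] On every convergent run for which condition (i) or (ii) of Theorem \ref{rates} holds, all but finitely many iterations solve only two convex programs, and the rates of that theorem apply.
\end{itemize}
\end{theorem}

\begin{proof}
Monotonicity and (b) follow from Theorem \ref{generic}(a),(c) and Lemma \ref{restart}. For (a), it remains to consider $S=\emptyset$. If there are finitely many restarts, Theorem \ref{generic}(b),(c) gives the second alternative. Otherwise $f(x^k)\to\alpha$. A limit point would then belong to $S$, so $\|x^k\|\to+\infty$. Part (c) follows from Theorem \ref{rates} and Lemma \ref{restart}.
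\end{proof}

\noindent\textbf{Remark 2.} If only convergence is wanted, no randomness is needed. Order the children of every node, and let $u^i_j$ be the lexicographically first node of $A^i_j$. The claims of Lemma \ref{restart} about the values are unaffected. If $S\neq\emptyset$, Step 4 eventually uses a fixed tree. The ancestor of $u^i_j$ at any fixed depth is lexicographically nondecreasing in $j$, hence eventually constant, so $\{z^j\}$ converges. If finitely many restart points are accepted, $\{x^k\}$ has finite length. Otherwise $\|x^k-z^j\|\le\sum_{l\ge j}\beta_l$, where $z^j$ is the last accepted one. In both cases $\{x^k\}$ converges, and its limit is directional stationary by Theorem \ref{generic}(c).

\section{Deterministic methods and the optimality of the length bound}

In this section a \emph{method} receives $x^0$ and may use $g$ without restriction. It learns about $h$ through queries: at a point $w$ of its choice, it obtains $h(w)$ and $\partial h(w)$. Each of its actions, either a query or the output of the next iterate, is a Borel function of the previous answers and of a random seed. A deterministic method has no seed. Any finite number of queries is allowed between two iterates, and descent is not required.

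A method \emph{solves} a problem if, almost surely, it outputs an infinite sequence that converges to a directional stationary point. By Theorem \ref{main}, Algorithm 1 solves every problem with $S\ne\emptyset$.

\subsection{A deterministic method in dimension at most two}

\begin{theorem}\label{plane}
For $n\le2$, there is a deterministic method that solves every coercive problem $(P)$ with a sequence of finite length.
\end{theorem}

\begin{proof}
Let $C$ be a segment or a rectangle. By (\ref{err}), the maximum of the linearizations of $h$ at a fine finite net of $C$ approximates $h$ uniformly on $C$, with a known error. Hence finitely many convex programs yield a minimizer of $f$ on $C$ up to any prescribed error in value, together with a lower bound on $\min_Cf$ of the same accuracy. If $C\cap\dom g=\emptyset$, the lower bound is $+\infty$.

Let $n=2$. We maintain a rectangle $Q$ and a point $a\in Q$ with $f(a)<\min_{\partial Q}f$, where $\partial Q$ is the boundary of $Q$. Initially $a=x^0$. We find $Q$ by doubling a square centered at $x^0$ until lower bounds of accuracy $1$ on its four sides exceed $f(x^0)$. This terminates by coercivity.

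Let $\sigma:[0,1]\to Q$ parametrize affinely the segment joining the midpoints of two opposite longest sides of $Q$. Set $t:=0$, and do the following for $l=1,2,\dots$
\begin{itemize}
\item Compute a minimizer of $f$ on $Q$ up to the error $2^{-l}$. If it is better than $a$, let it replace $a$.
\item For each multiple $t'$ of $2^{-l}$ in $(t,1]$, compute a lower bound of accuracy $2^{-l}$ for $f$ on $\sigma([0,t'])$. Raise $t$ to the largest $t'$ whose bound exceeds $f(a)$, if there is one. Output $\sigma(t)$.
\item If $t=1$, replace $Q$ by the half that contains $a$, and begin again with its bisecting segment.
\end{itemize}
The inequality $f(a)<\min_{\partial Q}f$ is preserved. The outputs move monotonically along each segment, so each rectangle contributes at most twice its diameter to the length. The diameters are halved by every two bisections. Hence the outputs have finite length and converge to some $\bar x$.

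Suppose first that some $Q$ is never replaced. Then $f(a)\to\min_Qf$, and $t$ eventually reaches or passes every dyadic $t'$ such that $\sigma([0,t'])$ contains no minimizer of $f$ on $Q$. On the other hand, $\sigma(t)$ never passes such a minimizer. So the segment contains a minimizer, and $\bar x$ is the first one. It is interior to $Q$, and hence is a local minimizer of $f$.

Otherwise the rectangles shrink to $\bar x$. Since $f(a)$ never increases and $f$ is lower semicontinuous, $f(\bar x)<\min_{\partial Q}f$ for each rectangle $Q$. Every ray from $\bar x$ crosses these boundaries at points that tend to $\bar x$ and differ from it. Thus $f'(\bar x,d)\ge0$ for all $d$.

For $n=1$ the same argument applies, with $Q$ an interval and $\sigma$ constant and equal to its midpoint.
\end{proof}

\subsection{A family of hard DC programs}

Let $n\ge2$. For a nonempty compact set $E\subset\R^n\times\R$, put
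\[
f_E(x):=\min_{(p,c)\in E}\big\{c+\tfrac12\|x-p\|^2\big\},\qquad g(x):=\|x\|^2,\qquad h_E:=g-f_E .
\]
Then $f_E$ is coercive, and $h_E$ is the maximum of a compact family of strongly convex quadratics. We call this problem $(P_E)$.

The derivative $f_E'(x,d)$ is the minimum of $\langle x-p,d\rangle$ over the pairs $(p,c)$ that attain $f_E(x)$. At a directional stationary point $x$, all these pairs therefore have $p=x$, and so $(x,f_E(x))\in E$. We use four terms.
\begin{itemize}
\item A pair $(p,c)\in E$ is \emph{covered} if $f_E(p)<c$. It remains covered when $E$ is enlarged.
\item A \emph{network} is a nonempty connected finite union of closed segments, possibly a single point.
\item $E$ has the \emph{floor} $K\times\{\gamma\}$ if $K$ is a network, $K\times\{\gamma\}\subset E$, and all other pairs of $E$ are covered. In that case every directional stationary point of $f_E$ lies in $K$.
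\item Given such a floor, a point $w$ is \emph{blind} if $f_E(w)<\gamma+\frac12\dist(w,K)^2$.
\end{itemize}
By continuity, a blind point $w$ has the following property.
\begin{itemize}
\item[(B)] There are $\varepsilon>0$ and a neighborhood of $w$ on which $c+\frac12\|\cdot-p\|^2>f_E$ for every pair $(p,c)\in\R^{n+1}$ within distance $\varepsilon$ of the floor.
\end{itemize}
Thus a query at $w$ does not detect changes made close enough to the floor. The next lemma lets us change the floor while keeping all queries blind.

\begin{lemma}\label{ext}
Fix a method. Let $E$ have the floor $K\times\{\gamma\}$, and let $\varepsilon>0$. Let $K'$ be a network that meets $K$ and lies within $\varepsilon/2$ of $K$. Then there is a compact set $E'\supset E$ with a floor $(K'+s)\times\{\gamma'\}$, where $\|s\|\le\varepsilon$, such that
\begin{itemize}
\item[(a)] $E'\setminus E$ and the new floor lie within $\varepsilon$ of $K\times\{\gamma\}$;
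\item[(b)] almost surely, every query of the method on $(P_{E'})$ is blind.
\end{itemize}
\end{lemma}

\begin{proof}
For $p\in K\cup K'$, let $\lambda(p)$ be the length of a shortest path in $K\cup K'$ from $p$ to $K'$. This function is continuous. Take small numbers $\eta,a>0$ and a large integer $l_0$, and put
\[
\gamma_1:=\gamma-\eta(1+\max\lambda),\qquad\gamma':=\gamma_1-a^2 .
\]
For $s\in B(0,a)$, let $E'(s)$ be the union of $E$ and the sets
\begin{align*}
G&:=\{(p,\gamma_1+\eta\lambda(p)):\ p\in K\cup K'\},\\
V_l(s)&:=\{(p+\sigma,\gamma'+3n4^{-l}):\ p\in K',\ \sigma\in2^{-l}\mathbb Z^n,\ \|\sigma-s\|_\infty\le2^{1-l}\}\qquad(l\ge l_0),\\
F(s)&:=(K'+s)\times\{\gamma'\}.
\end{align*}
The sets $V_l(s)$ accumulate only on $F(s)$, so $E'(s)$ is compact. If $\eta$, $a$ and $2^{-l_0}$ are small enough, then $a\le\varepsilon$ and (a) holds for all $s$.

\emph{The set $F(s)$ is a floor.} The pairs of the old floor are covered by the lower pairs of $G$. Consider a pair of $G$ with $\lambda(p)>0$. Moving a small length $t$ along a shortest path lowers the second coordinate by $\eta t>t^2/2$, so this pair is covered. The pairs of $G$ with $p\in K'$ are covered by $F(s)$, since $\frac12\|s\|^2<a^2$. The pairs of $V_l(s)$ are covered by $F(s)$, since $\frac12\|\sigma-s\|^2\le2n4^{-l}$.

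\emph{A fixed point $w$ is blind for almost every $s$.} Let $q:=\frac12\dist(\cdot,K')^2$. The set $K'$ has measure zero. By Rademacher's theorem, for almost every $s$ the function $q$ is differentiable at $w-s$, with a gradient $\zeta$ of norm $\dist(w-s,K')>0$. For each $l$, choose $\sigma\in2^{-l}\mathbb Z^n$ so that every coordinate satisfies
\[
2^{-l}\le|s_i-\sigma_i|\le2^{1-l},\qquad \zeta_i(s_i-\sigma_i)\le0 .
\]
Then, for large $l$,
\[
f_{E'(s)}(w)\le\gamma'+3n4^{-l}+q(w-\sigma)\le\gamma'+q(w-s)-2^{-l}\|\zeta\|_1+o(2^{-l})<\gamma'+q(w-s).
\]

\emph{All queries are blind.} Let $\mathcal H$ be the family of functions $h_{E''}$ with
\[
E''=E\cup G\cup\bigcup_{l_0\le l\le L}V_l(s),\qquad L\ge l_0,\quad s\in B(0,a).
\]
This family is countable, because each $V_l(s)$ is determined by a finite set of lattice points. If $w$ is blind for $E'(s)$, then by (B) the function $h_{E'(s)}$ coincides near $w$ with a member of $\mathcal H$.

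Fix the seed. Let $\mathcal W$ be the set of all points that the method can query when each earlier query is answered according to some member of $\mathcal H$. This set is countable and does not depend on $s$. For almost every $s$, all its points are blind. For such $s$, induction on the queries shows that every query on $(P_{E'(s)})$ belongs to $\mathcal W$, and so is blind. By Fubini's theorem, some $s$ has this property for almost every seed. Take $E':=E'(s)$.
\end{proof}

\subsection{The lower bounds}

Both lower bounds iterate Lemma \ref{ext} in the following way. Fix a method that solves every $(P_E)$, and couple its runs on different problems by using the same seed. At stage $m$ we have a set $E_m$ with floor $K_m\times\{\gamma_m\}$, on which almost surely all queries are blind. The iterates on $(P_{E_m})$ converge almost surely to a point of $K_m$. We then make three choices.
\begin{itemize}
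\item[1.] Choose an index $k_m>k_{m-1}$, and let $\xi_m$ be the iterate of index $k_m$ on $(P_{E_m})$.
\item[2.] Choose $0<\varepsilon_m\le\varepsilon_{m-1}/2$ so small that the following holds on an event of probability at least $15/16$: for every compact $E\supset E_m$ with $E\setminus E_m$ within $2\varepsilon_m$ of the floor, the iterate of index $k_m$ on $(P_E)$ equals $\xi_m$. This is possible by (B), since almost surely only finitely many queries precede $\xi_m$. Any smaller $\varepsilon_m$ also works.
\item[3.] Choose a network $K'$, and obtain $E_{m+1}$ from Lemma \ref{ext} with $\varepsilon=\varepsilon_m$.
\end{itemize}
Since $\sum_{i\ge m}\varepsilon_i\le2\varepsilon_m$, the conclusion of choice 2 applies to every later set $E_{m'}$. It also applies to the closure of their union, which is compact. For a deterministic method, the event in choice 2 is certain.

\begin{theorem}\label{det}
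Let $n\ge3$. For every deterministic method that solves all problems $(P_E)$, there is a compact set $E$ such that its iterates on $(P_E)$ have infinite length.
\end{theorem}

\begin{proof}
Obtain the first stage by applying Lemma \ref{ext} to $E=\{(0,0)\}$ with $K'=\{0\}$. It suffices to show that, from any stage, finitely many further stages add at least $1$ to $\sum_m\|\xi_{m+1}-\xi_m\|$. We can then repeat this forever and let $E$ be the closure of $\bigcup_mE_m$. The $\xi_m$ form a subsequence of the iterates on $(P_E)$, so these iterates have infinite length.

Suppose that $\xi_m$ and $\varepsilon_m$ have been chosen. Let $N$ be large and put $\mu:=\varepsilon_m/(4N)$. Consider a three-dimensional cubic grid with $N^3$ vertices and mesh $\mu$, having a vertex in $K_m$. Call its $3N^2$ maximal axis-parallel segments \emph{lines}. Their union has diameter less than $\varepsilon_m/2$, and we take it as $K'$. Whenever Lemma \ref{ext} translates the floor, we translate the whole grid with it.

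If fewer than $N^2/2$ lines are deleted, the union of the remaining lines has a component containing more than half of the vertices. To see this, take independent uniform vertices $u$ and $v$. They are joined by the three lines
\[
(*,u_2,u_3),\qquad(v_1,*,u_3),\qquad(v_1,v_2,*).
\]
Each of these is uniform among the $N^2$ lines of its direction. So all three remain with probability greater than $1/2$, and some $u$ is connected to more than half of the vertices. This \emph{large component} is unique, and it can only shrink when more lines are deleted.

We now perform $M:=\lfloor N^2/7\rfloor$ rounds. At each of the $M+1$ stages $i$ involved, choose $k_i$ so large that $\dist(\xi_i,K_i)\le\mu/8$, and take $\varepsilon_i\le\mu/8$. A round at stage $i$ deletes all lines at distance less than $\mu/2$ from $\xi_i$. Parallel lines are at least $\mu$ apart, so at most three lines are deleted. Since $3M<N^2/2$, we may take as $K'\subset K_i$ the large component of what remains. Then
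\[
\dist(\xi_i,K')\ge\mu/2,\qquad\dist(\xi_{i+1},K')\le\mu/4,
\]
and so $\|\xi_{i+1}-\xi_i\|\ge\mu/4$. The rounds add at least $M\mu/4=\lfloor N^2/7\rfloor\varepsilon_m/(16N)$, which exceeds $1$ for large $N$.
\end{proof}

\begin{theorem}\label{rand}
Let $n\ge50$ and $D>0$. For every randomized method that solves all problems $(P_E)$, there is a problem $(P_E)$ with $\dist(x^0,S)\le D$ on which
\[
\E\,\len(x^k)\ge\frac{\lfloor n/50\rfloor}{64}\,D .
\]
\end{theorem}

\begin{proof}
Let $M:=\lfloor n/50\rfloor$ and $R:=D/2$. There are $2^M$ unit vectors $v_i$ with $|\langle v_i,v_{i'}\rangle|\le1/4$ for $i\ne i'$. Indeed, for independent uniform vectors in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the probability of failure by $4^Me^{-n/32}<1$.

For a nonempty index set $I$, define the network
\[
K(I):=x^0+R\bigcup_{i,i'\in I}[v_i,v_{i'}] .
\]
A point of a segment $[v_i,v_{i'}]$ has squared norm at least $3/8$. Two points on segments with disjoint index pairs have inner product at most $1/4$. Hence $K(I')$ and $K(I'')$ are at least $R/2$ apart whenever $I'\cap I''=\emptyset$.

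Let $I_0$ be the full index set. Obtain $E_0$ by applying Lemma \ref{ext} to $K(I_0)\times\{0\}$, with $K'=K(I_0)$ and $\varepsilon=\varepsilon_{-1}:=R/16$. At stage $m=0,\dots,M$, the network $K_m$ will be a translate of $K(I_m)$, where $|I_m|=2^{M-m}$. Choose $k_m$ so large that
\[
\mathbb P\big(\dist(\xi_m,K_m)>R/16\big)\le1/16 .
\]
If $m<M$, split $I_m$ into two halves. Every point of $\R^n$ is at distance at least $R/4$ from one of the two corresponding subnetworks of $K_m$. So one of them, which we take as $K'$, satisfies
\[
\mathbb P\big(\dist(\xi_m,K')\ge R/4\big)\ge1/2 .
\]
Let $I_{m+1}$ be the corresponding half. These choices depend only on the law of $\xi_m$, so all the sets $E_m$ are nonrandom.

Take $E:=E_M$. The translations have total norm at most $R/8$, and $S\subset K_M$, so $\dist(x^0,S)\le D$. Fix $m<M$. With probability at least $1/2-3/16\ge1/4$, the following four events occur together:
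\[
\dist(\xi_m,K')\ge R/4,\quad\dist(\xi_{m+1},K_{m+1})\le R/16,\quad x^{k_m}=\xi_m,\quad x^{k_{m+1}}=\xi_{m+1},
\]
where $\{x^k\}$ is the run on $(P_E)$. Since $K_{m+1}$ is a translate of $K'$ by at most $R/16$, they imply $\|x^{k_{m+1}}-x^{k_m}\|\ge R/8$. Summing over $m$ gives $\E\,\len(x^k)\ge MR/32=MD/64$.
\end{proof}

\section{Conclusion}

Finite-length convergence to a directional stationary point can be guaranteed for every solvable DC program whose second component is continuous. The finite max-structure, the smoothness and the \L ojasiewicz inequalities assumed in \cite{LHP} are not needed for this, and the known rates are retained when they are present. The best possible bound on the expected length is of order $n\dist(x^0,S)$. On coercive problems, randomization is necessary exactly when $n\ge3$.

These results concern the path of the iterates and do not bound the running time. A restart may solve a number of convex programs that is exponential in $n$. It would be useful to have cheaper elimination tests for structured DC components, and bounds on the number of restarts for concrete models.

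\end{document}
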